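# A Square-Root Law for Multiclass Boosting with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal weak-learning condition for multiclass boosting is known when labels are clean. We determine what can be boosted when each label is wrong with an arbitrary, example-dependent probability of at most $\eta$. With two labels, error $\eta$ is attainable however small the edge $\gamma$. With $k\ge3$ labels, we show that the optimal error under the minimal condition is $\Theta(\min\{1,\ \eta\min\{k,\gamma^{-1/2}\}+\eta^2/\gamma\})$. The tolerable noise rate is therefore $\Theta(\sqrt\gamma)$. It is attained by a simple polynomial-time booster, and trees of bounded size do not improve the exponent. We also show that one-against-all separability, which is stronger than necessary on clean data, is what decides whether the noise rate itself can be reached.

**Keywords:** multiclass, boosting, weak learning condition, Massart noise

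## 1. Introduction

Boosting builds an accurate classifier out of many inaccurate ones. When labels are clean, we know what must be assumed of these weak classifiers. With two labels, they must beat random guessing by some edge $\gamma$. With $k$ labels, Mukherjee and Schapire (2013) identified the minimal condition: some weighted vote must prefer the correct label to every other label by $\gamma$. They showed that AdaBoost.M1 and AdaBoost.MH ask for more than this. They also noted that most real datasets satisfy none of these conditions, and suggested that boosters not based on a convex loss might tolerate much more noise.

In this paper we determine how much more, and which conditions are the right ones for noisy data. We use the bounded noise model of Massart and Nédélec (2006). The true labels satisfy a weak-learning condition, but each observed label is wrong with probability at most $\eta$. Both this probability and the wrong label may depend arbitrarily on the example.

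Two answers suggest themselves. Treating the noise as adversarial, for instance by minimizing a hinge loss, gives error $O(\eta/\gamma)$, so noise of order $\gamma$ is tolerable. With two labels, on the other hand, error arbitrarily close to $\eta$ is attainable for every edge. Our main result is that neither answer is right for $k\ge3$. Under the minimal condition, the optimal error is, up to absolute constants,

$$\min\Big\{1,\ \ \eta\min\{k,\gamma^{-1/2}\}+\frac{\eta^2}{\gamma}\Big\}.$$

Boosting thus succeeds up to noise of order $\sqrt\gamma$ and fails beyond it, for every number of labels from three upward. The upper bound comes from an explicit algorithm. The lower bound applies to boosters with unlimited computation, arbitrary cost matrices, an arbitrary final classifier, and a weak learner that always returns the best weak classifier.

The square root arises because each weak classifier votes for a single label. Noise can make a label misleading only if that label is rare, with frequency $O(\eta)$. Since votes sum to one, rare labels receive on average only an $O(\eta)$ share of the vote on their own examples, unless the weak learner can detect them. The damage done by noise is therefore a product of two factors of $\eta$.

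We next ask which conditions allow boosting all the way to the noise rate, as in the binary case. Apart from a boundary case, they are exactly those in which one threshold separates the votes for true labels from the votes for wrong ones. So the ranking of conditions changes under noise. The conditions of AdaBoost.M1 and AdaBoost.MH are noise tolerant, while the minimal condition is too weak.

Finally, we examine how much the lower bound depends on the boosting model. Replacing the weak classifiers by trees of size $d$ raises the tolerable noise by a factor of at most about $d^{3/2}$. Under a lattice assumption, no polynomial-time algorithm of any kind tolerates a noise rate independent of the edge.

**Previous work.** Later theories of multiclass boosting include those of Brukhim et al. (2021, 2023) and Bressan et al. (2025). With two labels, Servedio (2003) obtained error $O(\eta/\gamma)$ under adversarial noise, and Long and Servedio (2010) showed that random noise defeats convex potential boosters. Kalai and Servedio (2005) and Diakonikolas et al. (2021) boosted to the noise rate under random and bounded noise respectively, and proved black-box lower bounds. Diakonikolas et al. (2019) and Chandrasekaran et al. (2024) reach the noise rate for halfspaces.

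With more labels, Diakonikolas et al. (2025) proved statistical query lower bounds for linear classifiers. Their noise matrices are singular, so some class is mislabeled at least half of the time. The algorithms of Diakonikolas et al. (2026) and Adhikari and Zeng (2026) make assumptions on the distribution of examples, which we do not.

Our algorithm follows the template of multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021; Gopalan et al., 2022), in which a probabilistic predictor is corrected whenever it fails a test. What is new is the choice of tests and the matching lower bounds. Other borrowed ideas are credited where they are used.

## 2. Framework

Let $\Delta$ be the set of distributions on $[k]=\{1,\dots,k\}$, with vertices $e_1,\dots,e_k$. For $p\in\Delta$ and $A\subseteq[k]$, write $p(A)=\sum_{l\in A}p_l$. Throughout, $0<\gamma\le1$ and $0<\eta<1/2$.

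Let $\mathcal H$ be a finite family of weak classifiers $h:X\to[k]$. A distribution $\lambda$ on $\mathcal H$ gives each example a *vote vector*
$$v(x)=\sum_h\lambda(h)e_{h(x)}\in\Delta .$$
A *weak-learning condition* $K=(K_1,\dots,K_k)$ specifies the set $K_j\subseteq\Delta$ of vote vectors allowed when the true label is $j$. Mukherjee and Schapire state their conditions through cost matrices and pass to vote vectors by the minimax theorem. In the latter form, three of their conditions read as follows.

| Condition | $K_j$ |
|---|---|
| Minimal (AdaBoost.MR) | $v_j\ge v_l+\gamma$ for all $l\ne j$ |
| AdaBoost.M1 and AdaBoost.MH | $v_j\ge(1+\gamma)/2$ |
| Edge-over-random, uniform baseline | $v_l\le(1-\gamma)/k$ for all $l\neq j$ |

A pair $(v,q)\in\Delta\times\Delta$ is *admissible* if there is a *true label* $J$ with $v\in K_J$ and $q_J\ge1-\eta$. An *instance* consists of $\mathcal H$ and a distribution $D$ on $X\times[k]$. We require that, for some $\lambda$, the pair $(v(x),q(x))$ is admissible almost surely, where $q(x)$ is the conditional distribution of the observed label given $x$.

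Booster knows $X$, $K$, $\eta$ and $|\mathcal H|$, and may draw examples from $D$. In each round it sends Weak-Learner a list of points $x_i$ and a real cost matrix $C$. Weak-Learner cooperates fully, returning an $h\in\mathcal H$ that minimizes $\sum_iC(i,h(x_i))$. Ties are broken arbitrarily. At the end, Booster outputs any function $F:X\to[k]$, whose error is $\Pr_D[F(x)\ne y]$.

Booster's *budget* is a bound on its total number of examples and rounds. The *optimal error* $\mathrm{opt}(K,\eta)$ is the infimum of the worst-case expected error over boosters whose budget is polynomial in $\ln|\mathcal H|$, with $K$ and $\eta$ fixed. Our lower bounds will hold for every budget $o(|\mathcal H|)$.

We also consider a stronger opponent for the lower bounds. A *Weak-Learner of size $d$* returns the cheapest classifier of the form $\varphi(h_1(x),\dots,h_d(x))$, together with $h_1,\dots,h_d\in\mathcal H$. The function $\varphi$ is arbitrary, so this covers decision trees with $d$ internal nodes.

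## 3. Stalemates and tests

This section gives one tool for lower bounds and one for upper bounds. Both reduce the game to a question about admissible pairs.

### 3.1 Stalemates

A *$d$-stalemate* is a finitely supported distribution of pairs $(v,y)\in\Delta\times[k]$, with each $v$ rational, such that:

- (a) each $v$ in the support forms an admissible pair with the conditional distribution of $y$ given $v$;
- (b) for each polynomial $P$ of degree at most $d$, $\mathbb E[P(v)\mid y]$ does not depend on $y$.

Its *error* is $1-\max_l\Pr[y=l]$. A $1$-stalemate is simply called a stalemate. In that case, (b) says that all observed labels have the same mean vote vector.

**Lemma 1.** *Suppose there is a $d$-stalemate of error $e$, and let $\varepsilon>0$. There is $c>0$ such that, for arbitrarily large $n$, every booster with budget $cn$ has expected error at least $e-\varepsilon$ on some instance with $|\mathcal H|=n$. This holds with the ordinary Weak-Learner and with a Weak-Learner of size $d$.*

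The proof, given in the appendix, hides the useful weak classifiers among decoys. As a first example, take $v=e_1$ always, and let $y=2$ with probability $\eta$ and $y=1$ otherwise. This *trivial stalemate* has error $\eta$.

### 3.2 The algorithm

Booster maintains a predicted label distribution $p_t(x)\in\Delta$ for every example. Let $\hat\jmath(p)$ be the first label maximizing $p_l$.

A *test at $p$* is a function $\tau(v,q)$ on $\Delta\times\Delta$ that is affine in each argument and satisfies $\tau(v,p)=0$ for all $v$. If a test is positive on all admissible pairs, it shows that the prediction $p$ can be improved.

Fix $\varepsilon_0\ge0$ and $B\ge1$, and assume the following.

> $(\ast)$ For each $p$ with $\max_lp_l<1-\varepsilon_0$, we have a test $\tau_p$ at $p$ such that $|\tau_p|\le B$ everywhere and $\tau_p\ge1$ on all admissible pairs.

For the remaining $p$, set $\tau_p(v,q)=p_{\hat\jmath(p)}-q_{\hat\jmath(p)}$. In either case, every admissible pair satisfies
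$$\tau_p(v,q)\ \ge\ 1-q_{\hat\jmath(p)}-\varepsilon_0 .\tag{1}$$

**Algorithm 1.** Given $\varepsilon,\delta\in(0,1)$, let
$$\rho=\frac{\varepsilon}{4B^2},\qquad T=1+\Big\lceil\frac{16B^2\ln k}{\varepsilon^2}\Big\rceil,\qquad m=\Big\lceil \frac{32B^2}{\varepsilon^{2}}\ln\frac{2|\mathcal H|T}{\delta}\Big\rceil .$$
Start with $p_1(x)$ uniform. For $t=1,\dots,T$:

1. Draw $m$ fresh examples $(x_i,y_i)$, and send the cost matrix $C_t(i,l)=-\tau_{p_t(x_i)}(e_l,e_{y_i})$.
2. Receive $h_t$. If its average cost exceeds $-3\varepsilon/4$, or if $t=T$, output $F(x)=\hat\jmath(p_t(x))$.
3. Otherwise, for every $x$ and $y$, set
$$p_{t+1}(x)_y=p_t(x)_y\,\big(1+\rho\,\tau_{p_t(x)}(e_{h_t(x)},e_y)\big).$$

**Lemma 2.** *Under $(\ast)$, Algorithm 1 has error at most $\varepsilon_0+\varepsilon$ with probability at least $1-\delta$.*

**Proof.** The update keeps $p_t(x)$ in $\Delta$, because $\sum_yp_y\tau_p(v,e_y)=\tau_p(v,p)=0$ and $\rho B\le1/4$. Let
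$$g_t(h)=\mathbb E_D\,\tau_{p_t(x)}(e_{h(x)},e_y).$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, the average cost of every $h$ in every round is within $\varepsilon/4$ of $-g_t(h)$. Assume that this happens.

If round $t$ performs an update, then $g_t(h_t)\ge\varepsilon/2$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the potential $-\mathbb E_D\ln p_t(x)_y$ falls by at least
$$\rho\varepsilon/2-\rho^2B^2=\varepsilon^2/(16B^2).$$
The potential starts at $\ln k$ and is nonnegative. So in some round $t\le T$, the average cost of $h_t$ exceeds $-3\varepsilon/4$.

Since $h_t$ minimizes cost, in that round $g_t(h)\le\varepsilon$ for every $h$. Averaging over $h\sim\lambda$ gives $\mathbb E\,\tau_{p_t(x)}(v(x),q(x))\le\varepsilon$. By (1), the error is at most $\varepsilon_0+\varepsilon$. ∎

## 4. Solving for the minimal condition under noise

We now state the main result.

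**Theorem 3 (Square-root law).** *Let $K$ be the minimal condition with edge $\gamma$ and $k\ge3$ labels. Then, with absolute implied constants,*
$$\mathrm{opt}(K,\eta)=\Theta\Big(\min\Big\{1,\ \eta\min\{k,\gamma^{-1/2}\}+\frac{\eta^2}{\gamma}\Big\}\Big).$$
*The upper bound is attained in $O(\eta^{-6}\ln k)$ rounds, with sample size and running time polynomial in $k$, $1/\eta$ and $\ln|\mathcal H|$. Moreover, $\mathrm{opt}(K,\eta)\le16\eta/\sqrt\gamma$ always, and $\mathrm{opt}(K,\eta)\ge1/4$ when $\eta\ge7\sqrt\gamma$.*

We first construct the tests, and then the stalemates.

### 4.1 The tests

**Lemma 4.** *Let $\theta=\min\{4k\eta,\ 8\eta/\sqrt\gamma\}$ and $\varepsilon_0=\theta+128\eta^2/\gamma$. If $\varepsilon_0\le1/2$, then the minimal condition satisfies $(\ast)$ with $B=1/(4\eta^2)$.*

**Proof.** The assumption implies $\eta\le\sqrt\gamma/16$. Fix $p$ with $\max_lp_l<1-\varepsilon_0$. It suffices to find a test with $|\tau|\le2$ that is at least $8\eta^2$ on admissible pairs.

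Split the labels into the *rare* set $L=\{l:p_l\le4\eta\}$ and the *common* set $S=[k]\setminus L$. For any set $A$ with $p(A)>0$, define
$$m_A(v)=\frac{\sum_{l\in A}p_lv_l}{p(A)},\qquad G_A(v,q)=\sum_{l\in A}q_l\big(v_l-m_A(v)\big).$$
Then $G_A$ is a test at $p$, and $|G_A|\le1$. Because the votes sum to one,
$$\sum_{l\in L}p_lv_l\le4\eta.\tag{2}$$
Let $(v,q)$ be admissible with true label $J$.

*Case (i): $p(L)\ge8\eta/\sqrt\gamma$.* By (2), the terms of $G_L$ with $l\ne J$ sum to at least $-\eta\, m_L\ge-4\eta^2/p(L)$. If $J\in L$, then $p_J\le p(L)/2$, and so
$$v_J-m_L\ge\gamma\big(1-p_J/p(L)\big)\ge\gamma/2.$$
Also $\mathbb 1[J\in L]\,q_J\ge q(L)-\eta$. Therefore
$$G_L\ge\frac\gamma2\big(q(L)-\eta\big)-\frac{4\eta^2}{p(L)}.$$
The test $\tau=G_L-\frac\gamma2(q(L)-p(L))$ has $|\tau|\le2$ and satisfies
$$\tau\ \ge\ \frac\gamma2\big(p(L)-\eta\big)-\frac{4\eta^2}{p(L)}\ \ge\ 3\eta\sqrt\gamma\ \ge\ 8\eta^2 .$$

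*Case (ii): $p(L)<8\eta/\sqrt\gamma$.* Since also $p(L)\le4k\eta$, we have $p(L)\le\theta\le1/2$. In particular, the most likely label is common. Put
$$\sigma=p(S)-\max_lp_l\ >\ \varepsilon_0-\theta=128\eta^2/\gamma .$$

Suppose first that $J\in S$. Rearranging gives
$$G_S=\sum_{l\in S\setminus\{J\}}(v_J-v_l)\Big(\frac{q(S)}{p(S)}\,p_l-q_l\Big).$$
In each term, $q(S)/p(S)\ge1-\eta\ge3/4$ and $q_l\le\eta<p_l/4$. Hence $G_S\ge\gamma\sigma/2$.

If instead $J\in L$, then $G_S\ge-q(S)\,m_S\ge-\eta v_J$. We offset this loss with the test
$$N(v,q)=\sum_{l\in L}v_l(q_l-p_l),$$
which has $|N|\le1$. By (2), $N\ge\mathbb 1[J\in L](1-\eta)v_J-4\eta$. So, wherever $J$ lies,
$$G_S+2\eta N\ \ge\ \frac{\gamma\sigma}2\,\mathbb 1[J\in S]-8\eta^2\ \ge\ \frac{\gamma\sigma}2\big(q(S)-\eta\big)-8\eta^2 .$$
The test $\tau=G_S+2\eta N-\frac{\gamma\sigma}2(q(S)-p(S))$ has $|\tau|\le2$ and satisfies
$$\tau\ \ge\ \frac{\gamma\sigma}2\big(p(S)-\eta\big)-8\eta^2\ \ge\ \frac{\gamma\sigma}8-8\eta^2\ \ge\ 8\eta^2 .\qquad∎$$

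### 4.2 The stalemates

Each case of the last proof has a matching stalemate. We describe them by unnormalized weights on pairs $(v,y)$. The first needs only three labels.

**Lemma 5.** *For $k=3$ and rational $\gamma\le1/24$, the minimal condition has a stalemate of error at least $\frac14\min\{1,\eta^2/(48\gamma)\}$.*

**Proof.** Parametrize vote vectors as
$$v=\Big(\frac{1-w+z}2,\ \frac{1-w-z}2,\ w\Big).$$
Let $u=\min\{1,\eta^2/(48\gamma)\}$, and use the following weights.

| $(z,w)$ | true label | $y=1$ | $y=2$ | $y=3$ |
|---|---|---|---|---|
| $(\gamma,0)$ | 1 | $1$ | $0$ | $\eta$ |
| $(\gamma,\frac14)$ | 1 | $1$ | $0$ | $0$ |
| $(-\gamma,0)$ | 2 | $0$ | $u(\frac12+12\gamma)$ | $0$ |
| $(-\gamma,\frac14)$ | 2 | $0$ | $u(\frac12-12\gamma)$ | $0$ |
| $(\gamma+\frac14,\frac12)$ | 3 | $0$ | $8\gamma u$ | $\eta/6$ |
| $(\gamma-\frac14,\frac12)$ | 3 | $0$ | $0$ | $\eta/6$ |

In each row, the true label wins the vote by at least $\gamma$. The wrong labels have at most $\eta$ times its weight, since $8\gamma u\le\eta^2/6$. This proves (a).

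In each of the three weight columns, the weighted mean of $(z,w)$ is $(\gamma,\frac18)$. This proves (b).

The column totals are $2$, $\ u(1+8\gamma)\le4/3$, and $4\eta/3\le2/3$. So label 1 is the most frequent, and label 2 has probability at least $u/4$. ∎

The second stalemate has one common label and many rare ones.

**Lemma 6.** *Let $a\ge3$, $k=a+1$ and $\gamma\le1/(2a^2)$. The minimal condition has a stalemate of error at least $\min\{1/2,\ \eta a/6\}$.*

**Proof.** Name the labels $0,1,\dots,a$. For $l\in[a]$, define vote vectors by dividing the rows below by their common total $a^2+a+2\le2a^2$.

| | label $0$ | label $l$ | each other label |
|---|---|---|---|
| $b$ | $a+2$ | $a$ | $a$ |
| $A_l$ | $a+2$ | $1$ | $a+1$ |
| $B_l$ | $a+2$ | $a+3$ | $a-\frac3{a-1}$ |

Then $A_l\in K_0$ and $B_l\in K_l$. For each $l$, give weight $1-\eta$ to $(A_l,0)$, weight $\eta$ to $(A_l,l)$, and weight $\eta(a-1)/3$ to $(B_l,l)$. Condition (a) is immediate.

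The vectors $A_l$ average to $b$, and $A_l-b=-\frac{a-1}3(B_l-b)$. So every label has mean vote vector $b$, which proves (b).

The labels $1,\dots,a$ are equally likely, so each has probability at most $1/3$. Their total probability is
$$\frac{\eta(a+2)/3}{1-\eta+\eta(a+2)/3}\ \ge\ \min\{1/2,\ \eta a/6\}.\qquad∎$$

**Proof of Theorem 3.** Let $\varepsilon_0$ be as in Lemma 4. If $\varepsilon_0\le1/2$, Lemmas 2 and 4 give $\mathrm{opt}\le\varepsilon_0$. Taking $\varepsilon=\delta=\eta$ gives expected error at most $\varepsilon_0+2\eta$ with the stated resources. If $\varepsilon_0>1/2$, every classifier has error at most $2\varepsilon_0$.

For the bound $16\eta/\sqrt\gamma$, we may assume $\eta\le\sqrt\gamma/16$. Then $\theta\le1/2$. These two inequalities are all that the proof of Lemma 4 used, so $\mathrm{opt}\le\varepsilon_0\le16\eta/\sqrt\gamma$.

For the lower bound, note that a stalemate remains one if we decrease $\gamma$ or add labels that never occur and receive no votes. We apply Lemma 1 to two stalemates.

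If $\gamma<1/24$, Lemma 5 with rational edges decreasing to $\gamma$ gives
$$\mathrm{opt}\ge\tfrac14\min\{1,\eta^2/(48\gamma)\}.$$
This includes the claim for $\eta\ge7\sqrt\gamma$. If $\gamma\ge1/24$, then $\eta^2/\gamma\le12\eta$, and the trivial stalemate accounts for this term.

Next let $a=\min\{k-1,\lfloor(2\gamma)^{-1/2}\rfloor\}$. If $a\ge3$, Lemma 6 gives $\mathrm{opt}=\Omega(\min\{1,\eta\min\{k,\gamma^{-1/2}\}\})$. Otherwise $\min\{k,\gamma^{-1/2}\}<5$, and the trivial stalemate again suffices. ∎

## 5. Necessary and sufficient conditions for noise tolerance

Call a condition *noise tolerant* if $\mathrm{opt}(K,\eta)=\eta$ for all sufficiently small $\eta$. We consider conditions with three properties, all of which hold for the examples in Section 2:

- each $K_j$ is nonempty, compact and convex;
- permuting the labels permutes the sets $K_j$ accordingly;
- $K_j$ is closed under moving votes from other labels to $j$.

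Let $\alpha$ be the smallest vote a true label can receive, and $\beta$ the largest vote a wrong label can receive:
$$\alpha=\min_{v\in K_1}v_1,\qquad\beta=\max_{v\in K_1}v_2 .$$
The inequality $\alpha>\beta$ says that thresholding the votes solves every one-against-all problem.

**Theorem 7.** *If $\alpha>\beta$, then $\mathrm{opt}(K,\eta)=\eta$ for all $\eta<\alpha/(1+\alpha)$. If $\alpha<\beta$ and $k\ge3$, then $\mathrm{opt}(K,\eta)>\eta$ for all $\eta\in(0,1/2)$.*

**Proof.** Suppose $\alpha>\beta$. The trivial stalemate gives $\mathrm{opt}\ge\eta$. For the converse, take any $\varepsilon$ with $0<\varepsilon<\alpha(1-\eta)-\eta$. We verify $(\ast)$ with $\varepsilon_0=\eta+\varepsilon$. Let $j=\hat\jmath(p)$, and assume $p_j<1-\eta-\varepsilon$.

If $p_j\ge\eta+\varepsilon$, use the test
$$\tau=\Big(v_j-\frac{\alpha+\beta}2\Big)(q_j-p_j).$$
Both factors are positive when $j$ is the true label, and both are negative otherwise. In either case $\tau\ge(\alpha-\beta)\varepsilon/2$.

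If $p_j<\eta+\varepsilon$, use $\tau=\langle v,q-p\rangle$, which is at least $\alpha(1-\eta)-\eta-\varepsilon>0$.

Rescaling these tests gives $(\ast)$. Now apply Lemma 2 and let $\varepsilon\to0$.

Suppose next that $\alpha<\beta$. Choose a rational $\theta\in(\alpha,\beta)$ and a small rational $c>0$. For $l\ge2$, put
$$b=\Big(\theta,\tfrac{1-\theta}{k-1},\dots,\tfrac{1-\theta}{k-1}\Big),\qquad B_l=\theta e_1+(1-\theta)e_l,\qquad A_l=b-c(B_l-b).$$
Some vector in $K_l$ has first coordinate $\beta$, and moving its votes to label $l$ shows that $B_l\in K_l$. By symmetry and convexity, $K_1$ contains $(\alpha,\frac{1-\alpha}{k-1},\dots,\frac{1-\alpha}{k-1})$. Moving votes to label 1 then shows that $A_l\in K_1$ when $c$ is small.

Give weight $1-\eta$ to $(A_l,1)$, weight $\eta$ to $(A_l,l)$, and weight $c\eta$ to $(B_l,l)$. Every label has mean vote vector $b$, so this is a stalemate. Label 1 has probability $(1-\eta)/(1+c\eta)$, and every other label has probability at most $1/2$. The error therefore exceeds $\eta$. ∎

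**Comparison of the old conditions.** The condition of AdaBoost.M1 and AdaBoost.MH has $\alpha=(1+\gamma)/2>\beta$. It reaches the noise rate for every $\eta\le1/3$ and every edge.

The uniform edge-over-random condition has $\alpha-\beta=\gamma$, and it too reaches the noise rate for every $\eta<1/3$. Indeed, for this condition the second test above satisfies
$$\langle v,q-p\rangle=\sum_{l\ne J}\Big(\frac1k-v_l\Big)(q_J-p_J-q_l+p_l)\ \ge\ \frac\gamma2(1-3\eta-\varepsilon).$$

The minimal condition has $\alpha=\gamma+(1-\gamma)/k$ and $\beta=(1-\gamma)/2$. It fails to be noise tolerant whenever $\gamma<(k-2)/(3k-2)$.

When $k=2$, the three conditions coincide and the second test is never needed. We recover error $\eta$ for all $\eta<1/2$.

## 6. Larger weak classifiers and other algorithms

### 6.1 Trees

When boosting stalls, the usual remedy is to grow larger trees. We show that this cannot change the exponent in the square-root law when the number of labels is unrestricted.

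Interpolation at perfect squares, used below, is familiar from Špalek (2008). Matching moments with distributions that overlap only in their tails is an idea of Diakonikolas and Kane (2022) and Nasser and Tiegel (2022).

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. For every $d\ge1$ and $\eta$, there is $k=O(d\ln(2d/\eta)/\eta)$ such that the minimal condition has a $d$-stalemate of error $1-1/k$ whenever*
$$\gamma\le\frac{c\,\eta^2}{d^3\ln(2d/\eta)} .$$
*Hence a booster with budget $o(|\mathcal H|)$ and a Weak-Learner of size $d$ has no fixed advantage over random guessing.*

**Proof.** For a large absolute constant $C$, put
$$w=\lceil Cd\ln(2d/\eta)\rceil,\qquad a=\lceil7w/\eta\rceil,\qquad\delta=\frac w{100a}.$$
The labels are $0,1,\dots,a$, so $k=a+1$. We work with *states* $z\in\{-\delta,0,1,4,\dots,d^2\}^a$. A state gives label $0$ the score $s_0=\delta/2$, and label $l\ge1$ the score $s_l=-z_l$. With $\bar s$ the mean score, its vote vector is
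$$v_l=\frac1k+\frac{s_l-\bar s}{k(d^2+1)} .$$
This map is affine and injective. If exactly one coordinate $z_J$ equals $-\delta$, then $J$ wins the vote. If none does, label $0$ wins. In both cases the margin is at least $\delta/(2k(d^2+1))$, which has the order claimed.

*Step (i): two distributions with equal moments.* Lagrange interpolation gives $P(-\delta)=\sum_{i=0}^d\mu_iP(i^2)$ for all $P$ of degree at most $d$, where $\sum_i\mu_i=1$. For $i\ge1$,
$$|\mu_i|=\frac{\delta}{i^2}\prod_{\substack{1\le j\le d\\ j\ne i}}\frac{j^2+\delta}{|j^2-i^2|}\ \le\ \frac{\delta}{i^2}\,e^{\delta\pi^2/6}\,\frac{2(d!)^2}{(d-i)!\,(d+i)!}.$$
The last fraction is at most $2$, so $\sum_{i\ge1}|\mu_i|\le4\delta$.

Let $A_0$ put mass $|\mu_i|+\delta/d$ on $i^2$ for $1\le i\le d$, and its remaining mass, at least $1-5\delta$, on $0$. Let $r=A_0(0)/\mu_0$, which lies in $(0,1]$. Define
$$A_1(-\delta)=r,\qquad A_1(i^2)=A_0(i^2)-r\mu_i .$$
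Then $A_1$ is a distribution with the same first $d$ moments as $A_0$. Also $A_1(0)=0$, and $A_1\le2A_0$ on positive values.

*Step (ii): a distribution of states for each label.* Let $\nu_0=A_0^{\otimes a}$. For $y\ge1$, define $\nu_y$ by the following process.

1. Draw $z_y$ from $A_1$.
2. Until $-\delta$ has appeared or no coordinates remain, pick a uniformly random undrawn coordinate and draw it from $A_1$.
3. Draw all remaining coordinates from $A_0$.

Whatever the past, each draw has the same first $d$ moments. So $\nu_y$ and $\nu_0$ agree on all polynomials of degree at most $d$.

Call a state *regular* if exactly one coordinate $z_J$ is $-\delta$ and at most $w$ coordinates are positive. A label $y\neq J$ produces such a state only by drawing $i\ge1$ of its positive coordinates from $A_1$ and then picking $J$. There are at most $w^i$ such sequences. Each has probability at most $2^i(a-w)^{-i}\nu_J(z)$. Hence
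$$\sum_{y\ne J}\nu_y(z)\ \le\ \nu_J(z)\sum_{i\ge1}\Big(\frac{2w}{a-w}\Big)^i\ \le\ \eta\,\nu_J(z).\tag{3}$$

For $y\ge1$, an irregular outcome of $\nu_y$ has more than $w$ positive coordinates. Each draw is positive with conditional probability at most $10\delta$. So the irregular mass is at most $\binom aw(10\delta)^w\le(e/10)^w\le e^{-1.3w}$.

*Step (iii): removing irregular states.* Consider the grid of states $(n_1^2,\dots,n_a^2)$ with $\sum_ln_l\le d$. Newton's interpolation formula expresses the value of a polynomial of degree at most $d$, at any state, as a combination of its values on this grid.

The formula has at most $(a+1)^d$ terms. Each divided difference has coefficients of total absolute value at most $2^d$, because the nodes are distinct integers. Each Newton basis polynomial is at most $(d^2+1)^d$ in absolute value. Finally, each grid point has $\nu_0$-mass at least
$$(\delta/d)^d(1-5\delta)^a\ge(\delta/d)^de^{-w/10}.$$

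It follows that the irregular part of $\nu_y$ has the same moments, up to degree $d$, as a signed measure $\sigma_y$ with $|\sigma_y|\le\kappa\nu_0$, where
$$\kappa=e^{-1.2w}\big(2(a+1)(d^2+1)\,d/\delta\big)^d .$$
For large $C$ we have $2a\kappa\le\eta$. For each $y\ge1$, replace $\nu_y$ by
$$\frac{(\text{regular part of }\nu_y)+\sigma_y+\kappa\nu_0}{1+\kappa}.$$
This is a distribution with the same moments up to degree $d$.

Now draw $y$ uniformly and $z$ from $\nu_y$. Condition (b) holds by construction. Condition (a) holds at regular states by (3). At every other state in the support, the true label is $0$, and the other labels have total weight at most $2a\kappa\,\nu_0(z)\le\eta\,\nu_0(z)$. ∎

### 6.2 Algorithms that see all the weak classifiers

An algorithm that may inspect all of $\mathcal H$ is not covered by Lemma 1. For such algorithms we prove a weaker bound. It rests on the subexponential hardness of learning with errors (Regev, 2009), in the binary-secret form studied by Brakerski et al. (2013).

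**Assumption (LWE).** There are a power of two $Q\le\mathrm{poly}(n)$ and a distribution of integer errors $\xi\in[-Q/8,Q/8]$ such that the following holds for large $n$. Let $s\in\{0,1\}^n$ be uniform. No circuit of size $2^{n^{0.9}}$ distinguishes, with advantage $2^{-n^{0.9}}$, samples $(a,\langle a,s\rangle+\xi\bmod Q)$ with uniform $a\in\mathbb Z_Q^n$ from uniform samples.

**Theorem 9.** *Assume LWE, and fix $\varepsilon>0$. No algorithm that is given $\mathcal H$ explicitly, and that learns and predicts in time polynomial in $|\mathcal H|$, $k$ and $1/\gamma$, has expected accuracy at least $\varepsilon$ on all instances of the minimal condition with $\eta\le\exp(-\ln^{1/4}(1/\gamma))$.*

The proof is in the appendix.

## 7. Conclusion

Under the minimal weak-learning condition, multiclass boosting tolerates noise of order exactly $\sqrt\gamma$, and we have found its optimal error up to absolute constants. To reach the noise rate itself, one needs the one-against-all separability that clean data does not require.

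Several questions remain. We have not shown that the exponent $1/2$ is optimal for algorithms that inspect all of $\mathcal H$. Theorem 9 rules out only a larger noise rate, and it uses a growing number of labels. Theorem 7 leaves open the boundary case $\alpha=\beta$. We have also made no attempt to optimize the number of rounds in Theorem 3, or the power of $d$ in Theorem 8.

## Appendix

### Proof of Lemma 1

Let $M$ be the budget, and let $s$ be a common denominator of the vote vectors of the stalemate. We build a random instance with $G$ groups of $s$ classifiers, where $G\ge2^{s+1}Md/\varepsilon$. Thus $M$ may be proportional to $|\mathcal H|=sG$. Take $|X|\ge(M+1)^2/\varepsilon$.

Independently for each $x\in X$, do the following.

1. Draw $(v^1(x),y(x))$ from the stalemate.
2. Draw $v^2(x),\dots,v^G(x)$ independently from its $v$-marginal.
3. For each group $g$, let the $s$ predictions at $x$ be a uniformly random arrangement of $s\,v^g_l(x)$ copies of each label $l$.

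Under $D$, the point $x$ is uniform, and its label follows the stalemate's conditional distribution given $v^1(x)$. By (a), this is a valid instance, with $\lambda$ uniform on group 1. Weak-Learner breaks ties by a uniformly random ordering of its candidates.

We may use $y(x)$ as the label the first time $x$ is drawn. The training points and the test point are all distinct, except with probability $\varepsilon/2$.

Define the *decoy run* as the run in which labels are always $y(x)$ and Weak-Learner ignores group 1. When the points are distinct, its output is independent of the test label, so it errs with probability at least $e$. It remains to show that allowing group 1 changes this run with probability at most $\varepsilon/2$.

Fix a nonempty set $I$ of at most $d$ members of group 1. Let $E_I$ be the event that, in some round of the decoy run, the returned candidate is beaten by a candidate whose members from group 1 are exactly $I$. The run changes only if some $E_I$ occurs.

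Given $v^1(x)$, the probability of any pattern of predictions of $I$ at $x$ is a polynomial of degree at most $d$ in $v^1(x)$. By (b), the classifiers in $I$ are therefore jointly independent of the labels. So $E_I$ has the same probability in a modified experiment, in which group 1 is generated independently of the labels, like the other groups.

In that experiment, $E_I$ implies that the unrestricted Weak-Learner returns a member of group 1 at some time. It returns members of at most $Md$ groups, and all groups are symmetric. Hence $\Pr[E_I]\le Md/G$.

A union bound over fewer than $2^s$ sets $I$ gives probability at most $\varepsilon/2$. The expected error over the random instance is thus at least $e-\varepsilon$, and so the same holds for some fixed instance and tie-breaking order. ∎

### Proof of Theorem 9

Decrypting lattice samples with low-degree polynomials goes back to Klivans and Sherstov (2009). It was applied to noisy halfspaces by Diakonikolas et al. (2022) and Tiegel (2023). Such polynomials fail on a small fraction of samples. We use the many labels to convert these failures into bounded noise.

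For large $n$, put
$$\eta=e^{-n^{1/4}},\qquad W=\lceil n/\eta^2\rceil,\qquad k=nW,\qquad R=n^{5/8}.$$

**Blocks.** Fix a secret $s$. A *positive block* is an LWE sample $(a,b)$, with entries in $\{0,\dots,Q-1\}$. A *negative block* is such a sample with $Q/2$ added to $b$ modulo $Q$. Over the reals, let
$$t=\frac{b-\langle a,s\rangle}{Q}+N_s,$$
where $N_s$ is the integer nearest to $\mathbb E\langle a,s\rangle/Q$. Then $t$ is within $1/8$ of an integer on positive blocks, and within $1/8$ of an odd multiple of $1/2$ on negative blocks.

Call a positive block *good* if $|t|\le R+2$, and *bad* otherwise. By Hoeffding's inequality, it is bad with probability at most $2e^{-2R^2/n}=2\eta^2\le\eta/4$.

Let $P(t)$ be the Taylor polynomial of $\cos2\pi t$ of degree $r\equiv2\pmod4$. Choose $r=O(R)$ so that its error on $[-R-2,R+2]$ is at most $1/5$. For such degrees, $P(t)\le\cos2\pi t$ for all real $t$. Put
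$$f=1-(1-P(t))^{\lceil\log_22k\rceil}.$$
We have $1-P\ge0$ everywhere, $1-P\ge1$ on negative blocks, and $1-P\le1/2$ on good blocks. Therefore
$$f\le1\text{ everywhere},\qquad f\le0\text{ on negative blocks},\qquad f\ge1-\tfrac1{2k}\text{ on good blocks}.\tag{4}$$

Encode a block by $\pm1$ bits. Then $t$ is affine in the bits, with coefficients of total absolute value at most $n$. So $f$ has degree $O(n^{7/8})$, and its coefficients have total absolute value $\exp(O(n^{7/8}\ln n))$.

**Votes.** An example $x$ consists of $k$ blocks, with independent secrets $s_1,\dots,s_k$. Give label $l$ the score $S_l=l\,f_l$, where $f_l$ is $f$ evaluated on block $l$. Suppose that block $J$ is good and all later blocks are negative. By (4), $S_J\ge S_l+1/2$ for every $l\ne J$.

Let $\mathcal H$ contain every classifier that predicts a label $l$ if $\chi(x)=1$ and a label $l'$ otherwise. Here $\chi$ ranges over signed monomials in a single block, of degree at most that of $f$. This family does not depend on the secrets.

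Choose a secret-independent $\Lambda=\exp(O(n^{7/8}\ln n))$ bounding the total absolute value of the coefficients of each $S_l$. After padding with equal weights on the constants $\pm1$, we can write $S_l=\Lambda\,\mathbb E_{\chi\sim\pi_l}\chi$ for distributions $\pi_l$. Let $\lambda$ choose $l,l'$ uniformly and independently, and $\chi\sim\pi_l$. Then
$$v_j-v_l=\frac{S_j-S_l}{2k\Lambda}.$$
So $J$ wins by $\gamma=1/(4k\Lambda)$. Both $|\mathcal H|$ and $1/\gamma$ are $\exp(O(n^{7/8}\ln n))$. In particular, $\eta\le\exp(-\ln^{1/4}(1/\gamma))$.

**Labels.** Let $p\in\Delta$ have $p_l\propto(1-1/W)^l$, so that $\max_lp_l\le2/W$. Draw $k$ positive blocks. Define $U_0=0$ and
$$U_l=\begin{cases}U_{l-1}+p_l&\text{if block $l$ is bad},\\ \max\{0,\ U_{l-1}-\eta p_l\}&\text{if block $l$ is good}.\end{cases}$$

Draw $y\sim p$ independently. If block $y$ is good, set $J=y$. Otherwise scan $l=y+1,\dots,k$, and at each good block stop and set $J=l$ with probability $1-U_l/U_{l-1}$. Replace all blocks after $J$ by fresh negative blocks, and output the resulting $(x,y)$. If the scan never stops, output the positive blocks unchanged and say that the process *fails*.

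Condition on the positive blocks. By induction, $U_l$ is the probability that $y\le l$ and the process has not stopped by block $l$. For a good block $j$, it follows that
$$\Pr[J=j,\ y=j]=p_j,\qquad \Pr[J=j,\ y\ne j]=U_{j-1}-U_j\le\eta p_j .$$
Both probabilities depend only on blocks $1,\dots,j$. Given that the process does not fail, $x$ determines $J$, so $\Pr[y=J\mid x]\ge1-\eta$. The output conditioned on not failing is therefore a valid instance $D$.

The failure probability is $\mathbb EU_k$. Unrolling the recurrence gives
$$U_k=\max\Big\{0,\ \max_i\sum_{l\ge i}p_lZ_l\Big\},$$
where $Z_l=1$ for bad blocks and $Z_l=-\eta$ for good ones. The $Z_l$ are independent, with $\mathbb EZ_l\le-\eta/2$.

Let $T_i=\sum_{l\ge i}p_l$. For $i\le k-W$, we have $T_i\ge p_iW/2$ and $\sum_{l\ge i}p_l^2\le p_iT_i$. By Hoeffding's inequality, the $i$th sum is positive with probability at most
$$\exp\big(-\eta^2T_i/(8p_i)\big)\le e^{-n/16}.$$
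For $i>k-W$, the sum is at most $T_i\le2e^{1-n}$. Since $U_k\le1$, we get $\mathbb EU_k\le ke^{-n/16}+2e^{1-n}=e^{-\Omega(n)}$.

**Reduction.** Suppose an algorithm as in the theorem exists. It runs in time $\exp(O(n^{7/8}\ln n))$. So its accuracy remains at least $\varepsilon-o(1)$ when its training and test examples come from the unconditioned process.

For $0\le l\le k$, let experiment $l$ replace all blocks after the $l$th by uniform blocks, in every example. Experiment $k$ is the unconditioned process. In experiment $0$, the label is independent of $x$, so the accuracy is at most $2/W$. Hence the accuracies in some experiments $l-1$ and $l$ differ by $\Omega(1/k)$.

A distinguisher can now choose $s_1,\dots,s_{l-1}$ itself. For each example, it draws $y$ and runs the process on the first $l-1$ blocks. This determines whether block $l$ should be positive or negative. It uses a fresh challenge sample as block $l$, adding $Q/2$ in the negative case, and makes all later blocks uniform.

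LWE challenges produce experiment $l$, and uniform challenges produce experiment $l-1$. Checking the algorithm's test prediction therefore gives advantage $\Omega(1/k)$ with size $\exp(O(n^{7/8}\ln n))$. This contradicts the assumption. ∎
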